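# The copula spectral density determines linear, GARCH and EGARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula spectral densities are used to judge whether a time series model reflects the dynamics of a data set. They retain only the copulas of pairs of observations, so it is not clear what agreement of two such spectra implies. We prove that, within a large semiparametric class, it implies agreement of the models. The class contains causal linear processes of infinite order, GARCH and GJR-GARCH processes of any order, and EGARCH processes. The innovation density is arbitrary up to regularity conditions. The copula spectrum determines the type of the model, its coefficients and its innovation law, up to location and scale. In particular, it determines the marginal distribution that it was designed to discard, and we give two explicit formulas that recover it. It follows that the graphical tool of Birr, Kley and Volgushev asymptotically detects every misspecification within this class.

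## 1. Introduction

A diagnostic for a time series model compares a feature of the data with the same feature of the model. A mismatch refutes the model. The value of a match depends on how much of the model the feature pins down. The classical spectral density determines a Gaussian process up to its mean. It does not see the innovation law, the phase of a linear filter, or the difference between GARCH and white noise.

These shortcomings led Hong [11], Li [14] and Hagemann [9] to spectra built from joint distributions and quantiles. Dette et al. [4] and Kley et al. [13] developed them into copula spectral densities; see also Goto et al. [8]. Birr, Kley and Volgushev [1] turned these into a graphical tool, which plots the estimated copula spectrum against typical regions simulated from a fitted model. They prove that the regions have the right coverage when the model is correct. In their simulations the tool separates ARMA, GARCH and EGARCH dynamics. Their theory does not say which wrong models can pass the check.

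There are two reasons to expect many such models. The copula spectrum ignores joint distributions of three or more observations, and it ignores the marginal distribution. The second loss is serious because the usual models are defined by additive or multiplicative equations on the original scale, which the passage to ranks obscures.

Earlier work on the copulas of such models mostly goes from the model to the copula. Smith and Maneesoonthorn [21], Dias et al. [5] and Pappert and Joe [18] derive or approximate the copulas of state space, GARCH and ARMA processes. In the opposite direction, Bu et al. [3] give conditions for identifying a parametric diffusion observed through an unknown monotone function. Taleb et al. [22] and Zhang and Hyvärinen [24] study linear and additive-noise models under unknown monotone distortions. They rely on independence of the reconstructed innovations, and hence on the joint law of all variables involved. Identification through higher-order cumulants [6, 15] needs the original scale. We know of no result that identifies a time series model with unspecified innovation law from its pairwise copulas.

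Here we prove such a result for linear, exponential and quadratic volatility models together, the three types of model used in [1]. The central observation is that their copula spectra contain the marginal distribution. For linear and EGARCH processes it appears at long lags. For GARCH processes it appears after an extreme observation.

Section 2 describes the problem and explains these two effects. Section 3 states the results, and Section 4 shows their limits. The proofs are collected in the supplement that follows the references.

## 2. Description of the problem

### 2.1. Copula spectral densities: what is kept and what is lost

Let $X=(X_t)_{t\in\mathbb Z}$ be strictly stationary with continuous marginal distribution function $F$ and quantile function $q$. Put $U_t=F(X_t)$ and let $C_k$ be the copula of $(X_k,X_0)$. The copula spectral density is
$$
f_{\boldsymbol\tau}(\omega)=\frac1{2\pi}\sum_{k\in\mathbb Z}\big(C_k(\tau_1,\tau_2)-\tau_1\tau_2\big)e^{-ik\omega},\qquad \boldsymbol\tau=(\tau_1,\tau_2)\in(0,1)^2 .
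$$
When the series converges absolutely, $f$ and the sequence $(C_k)$ determine each other. We say that two processes have *the same copula spectrum* if all their $C_k$ agree, which needs no summability. Strictly increasing transformations of $X_t$ leave the spectrum unchanged. So the most one can hope for is that it determines a model up to location and scale.

### 2.2. Where the marginal distribution can be found

The following two heuristics are made rigorous in Theorem 3.2.

In a linear process, the distant past acts on $X_k$ as a small shift. A small shift changes $P(X_k\le x)$ in proportion to the marginal density $p_X(x)$. Hence the function
$$
\Delta_K(u):=\sup_{k\ge K}\ \sup_{v\in(0,1)}|C_k(u,v)-uv|
$$
should, for large $K$, be proportional to $p_X(q(u))=1/q'(u)$. This is Parzen's density-quantile function [19], which determines $F$ up to location and scale. In an EGARCH process the distant past acts as a small change of scale, and $x\,p_X(x)$ replaces $p_X(x)$.

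In a GARCH process, a very large $X_0$ forces a very large volatility at time $1$. The conditional density of $X_1$ is then almost flat on bounded sets. Hence the increments in $u$ of
$$
N_v(u):=u-C_1(u,v)=P(U_1\le u,\ U_0>v)
$$
should, for $v$ close to $1$, be proportional to the increments of $q$.

## 3. Formal statement of the results

Write $x_\pm^s=|x|^s\,\mathbb I\{\pm x>0\}$. A variable $Z$ has an *exponential moment* if $\mathbb Ee^{\delta|Z|}<\infty$ for some $\delta>0$. We use the following assumptions.

**(D)** The innovations $Z_t$ are i.i.d. copies of $Z$. Their density $p_Z$ is continuous and strictly positive, and $z\,p_Z(z)\to0$ as $|z|\to\infty$.

**(L)** $X_t=\mu+\sum_{j\ge0}a_jZ_{t-j}$, where $\mathbb EZ=0$, $\mathbb EZ^2<\infty$, $a_0=1$, $\sum|a_j|<\infty$, and infinitely many $a_j$ are non-zero. One of the following holds.

- **(L1)** $A(z)=\sum a_jz^j$ has no zero in $|z|\le1$. Moreover, $Z$ has an exponential moment or its characteristic function has no real zero.
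- **(L2)** $Z$ is non-Gaussian with an exponential moment, and $|a_j|$ attains its maximum at a single index.

**(E)** $X_t=e^{S_t}Z_t$ with $S_t=\sum_{j\ge1}a_j\xi(Z_{t-j})$. The $a_j$ are non-negative and summable, infinitely many are non-zero, and $\max_ja_j=1$. The function $\xi$ is continuous, with $\mathbb E\xi(Z)=0$ and $\xi(0)<0$. All moments of $Z$ are finite, and $\mathbb Ee^{t\xi(Z)}<\infty$ for all real $t$. Either $a_j=\beta^{j-1}$ for some $\beta\in(0,1)$, or there is leverage, meaning $\mathbb E[\xi(Z)\mathbb I\{Z>0\}]\ne0$.

**(G)** $X_t=\sigma_tZ_t$, where $\sigma_t^2$ is the minimal solution (the Volterra series) of
$$
\sigma_t^2=1+\sum_{j\ge1}g_j(X_{t-j}),\qquad g_j(x)=\psi_j^+x_+^2+\psi_j^-x_-^2 .
$$
Here $\mathbb E|X_0|^\delta<\infty$ for some $\delta>0$, $\psi_1^\pm>0$, and $0\le\psi_j^\pm=O(\rho^j)$ for some $\rho\in(0,1)$. One of the following holds.

- **(G1)** $\psi_{j+1}^\pm\ge\beta_0\psi_j^\pm$ for some $\beta_0\in(0,1)$ and all $j$.
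- **(G2)** For some $d$, $\psi_j^\pm>0$ for $j\le d$ and $\psi_j^\pm=0$ for $j>d$.

Let $\mathcal L$, $\mathcal E$ and $\mathcal G$ be the classes of processes satisfying (D) together with (L), (E) and (G), respectively. Put $\mathcal M=\mathcal L\cup\mathcal E\cup\mathcal G$.

**Remark 3.1.** The scale of $Z$ is free, so the absence of an intercept parameter in (E) and (G) is only a normalization. Each class is closed under multiplication by positive constants. Symmetry of $Z$ is not assumed, and (G) allows infinite variance.

**Example 3.1.** Causal invertible ARMA processes with a non-trivial autoregressive part and normal, Laplace or finite-variance Student innovations satisfy (L1). Condition (L2) admits non-invertible and all-pass models.

Nelson's EGARCH(1,1) [17] with normal innovations, persistence in $(0,1)$ and a positive coefficient on $|Z|$ satisfies (E). So do higher-order versions with infinitely many non-zero weights, all non-negative, and leverage.

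Stationary GARCH and GJR-GARCH [7] processes of any order have the ARCH($\infty$) form in (G); cf. [2]. They satisfy (G1) if the first ARCH coefficients and the first GARCH coefficient are positive. ARCH($d$) processes with positive coefficients satisfy (G2).

Our main result is that the copula spectrum is a complete invariant on $\mathcal M$.

**Theorem 3.1.** *Let $X,\tilde X\in\mathcal M$ have the same copula spectrum. Then they belong to the same one of the classes $\mathcal L,\mathcal E,\mathcal G$, and there are constants $c_1>0$ and $c_0$ such that*
$$
(\tilde X_t)_{t\in\mathbb Z}\overset{d}{=}(c_1X_t+c_0)_{t\in\mathbb Z}.
$$
*In $\mathcal E$ and $\mathcal G$ we have $c_0=0$. After this change of location and scale, the coefficients, the innovation densities and (in $\mathcal E$) the functions $\xi$ coincide.*

To state the consequence for the tool of [1], let $\hat f_{\boldsymbol\tau}(\omega)$ be the smoothed rank-based periodogram of the data, normalized as in [13]. Let $\hat f^{\theta}_{\boldsymbol\tau}(\omega)$ be the same estimator computed from $n$ observations of a candidate model $P^\theta$. The typical region at $(\boldsymbol\tau,\omega)$ lies between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of $R$ simulated copies of $\hat f^{\hat\theta}_{\boldsymbol\tau}(\omega)$, separately for real and imaginary parts. We assume the following.

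**(K)** $\hat\theta=\theta_*+O_P(n^{-1/2})$. The series defining $f$ and $f^{\theta_*}$ converge absolutely and uniformly. For all $\boldsymbol\tau\in(0,1)^2$, $\omega\in(0,\pi)$ and deterministic $\theta_n=\theta_*+O(n^{-1/2})$, we have $\hat f_{\boldsymbol\tau}(\omega)\to f_{\boldsymbol\tau}(\omega)$ and $\hat f^{\theta_n}_{\boldsymbol\tau}(\omega)\to f^{\theta_*}_{\boldsymbol\tau}(\omega)$ in probability.

The two convergences hold under the assumptions of Theorem 3.5 in [13] and Theorem 3.1 in [1], respectively.

**Proposition 3.1.** *Assume (K), and let the observed process and the model $P^{\theta_*}$ belong to $\mathcal M$. Suppose that their laws do not differ merely by location and scale. Then there is a non-empty open set of points $(\boldsymbol\tau,\omega)$ at each of which, with probability tending to one, the real or imaginary part of $\hat f_{\boldsymbol\tau}(\omega)$ lies outside its typical region.*

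Thus the tool detects, from ranks alone, even a misspecification that concerns only the shape of the innovation density.

Theorem 3.1 rests on the following reconstruction formulas.

**Theorem 3.2.** *(a) Put $V(x)=p_X(x)$ if $X\in\mathcal L$ and $V(x)=x\,p_X(x)$ if $X\in\mathcal E$. Then, uniformly in $u\in(0,1)$,*
$$
\lim_{K\to\infty}\frac{\Delta_K(u)}{\sup_{u'}\Delta_K(u')}=\frac{|V(q(u))|}{\sup_x|V(x)|}.
$$

*(b) Let $X$ be strictly stationary with $X_1=m+\sigma Z$, where $\sigma>0$, and $Z$ is independent of $(m,\sigma,X_0)$ and has a density as in (D). Suppose that $X_0\le M\sigma$ and $|m|\le M\sigma$ for a constant $M$. Then, for all $u\in(0,1)$,*
$$
\lim_{v\uparrow1}\frac{N_v(u)-N_v(1/2)}{N_v(3/4)-N_v(1/2)}=\frac{q(u)-q(1/2)}{q(3/4)-q(1/2)} .
$$

Part (b) applies to every process in $\mathcal G$, with $m=0$. By the Cauchy–Schwarz inequality it also applies to $\sum_{j\ge0}a_j\varepsilon_{t-j}$, where $a_0=1$, $\varepsilon\in\mathcal G$ satisfies (G1), and $\sum_{j\ge1} a_j^2/\psi_j^\pm<\infty$. So the lag-one copula already determines the marginal law of these ARMA–GARCH processes up to location and scale.

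## 4. Examples and limits of identification

Some restriction on the models is needed. An i.i.d. sequence has the same copula spectrum whatever its continuous marginal, and pairwise independent sequences need not be independent [12]. The next examples show that neither (D) nor the uniqueness of the maximum in (L2) can simply be dropped.

**Example 4.1.** Let $X_t=\sum_{j\ge0}\beta^jZ_{t-j}$ with fair Bernoulli variables $Z_t$ and $0<\beta\le1/2$. The values of $X_t$ are ordered lexicographically in $(Z_t,Z_{t-1},\dots)$, so $F(X_t)=\sum_j2^{-j-1}Z_{t-j}$. All these AR(1) processes have the same copula spectrum.

**Example 4.2.** This example uses homometric sets [20]. Fix $0<c<1$ and put $I=\{0,1,3\}$ and $\tilde I=3-I$. Set $a_{7m+i}=c^m$ for $m\ge0$ and $i\in I$, and $a_j=0$ otherwise. Define $\tilde a$ in the same way from $\tilde I$, and use the same innovations for both ARMA processes.

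The law of $(X_k,X_0)$ depends only on the multiset of pairs $(a_{j+k},a_j)$. Write $k=7l+r$ with $|r|\le3$. Pairs with two non-zero entries have the form $(c^{m+l},c^m)$, and each occurs once for every $i$ with $i,i+r\in I$. This count is the same for $\tilde I$. The remaining pairs are then determined by the multiset of coefficients, which is also the same.

So all bivariate laws agree. If $\mathbb EZ^3\ne0$, however, the joint cumulant of $(X_0,X_1,X_3)$ is non-zero for the first process and zero for the second.

Theorem 3.1 concerns exact identification. Parts of its proof use analytic continuation, and we claim no stability estimate. We also leave open whether the marginal can be recovered for non-causal processes and for dependent moving averages of finite order.

# Supplement

## 5. Proofs

Throughout, $\mathcal F_t=\sigma(Z_s:s\le t)$, and $M$ is a finite constant that may change from line to line. For every process in $\mathcal M$, the density $p_X$ is continuous and positive by (D).

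We use Marcinkiewicz's theorem [16] in the following form: a non-degenerate, non-Gaussian variable with an exponential moment has infinitely many non-zero cumulants $\kappa_r$.

### 5.1. Proof of Theorem 3.2

We start with (a). In $\mathcal L$, assume $\mu=0$ and put $\xi_t=Z_t$. In $\mathcal E$, put $\xi_t=\xi(Z_t)$ and $a_0=1$. In both cases let $S_t=\sum_{j\ge1}a_j\xi_{t-j}$, and define
$$
\bar a_k=\sup_{j\ge k}|a_j|,\qquad \gamma_j(y)=\mathbb E[\xi_{-j}\mathbb I\{X_0\le y\}],\qquad \Gamma_k(y)=\sum_{j\ge0}a_{k+j}\gamma_j(y).
$$
We prove two statements.

**(a1)** $\sup_{x,y}\big|\mathrm{Cov}(\mathbb I\{X_k\le x\},\mathbb I\{X_0\le y\})+V(x)\Gamma_k(y)\big|=o(\bar a_k)$ as $k\to\infty$.

**(a2)** $B_K:=\sup_{k\ge K}\sup_y|\Gamma_k(y)|$ satisfies $\liminf_{K\to\infty}B_K/\bar a_K>0$.

Together they give $\Delta_K(u)=|V(q(u))|B_K+o(B_K)$ uniformly in $u$, which is (a).

**Proof of (a1).** We use the martingale projections that Ho and Hsing [10] and Wu [23] applied to empirical processes.

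Let $F_Z$ be the distribution function of $Z$. We have $P(X_t\le x\mid\mathcal F_{t-1})=G(x,S_t)$, where $G(x,s)=F_Z(x-s)$ in $\mathcal L$ and $G(x,s)=F_Z(xe^{-s})$ in $\mathcal E$. By (D), $\dot G=\partial_sG$ is bounded, and it has a bounded modulus of continuity $w$ in $s$ that does not depend on $x$. In both cases $\mathbb E\dot G(x,S_0)=-V(x)$.

Let $\mathcal P_t=\mathbb E[\cdot\mid\mathcal F_t]-\mathbb E[\cdot\mid\mathcal F_{t-1}]$ and $Y_k(x)=\mathbb I\{X_k\le x\}$. For $k\ge1$, put $R_k=\sum_{j>k}a_j\xi_{k-j}$. Obtain $S_k'$ from $S_k$ by replacing $\xi_0$ with an independent copy $\xi_0'$. Obtain $S_k''$ from $S_k$ by replacing $a_k\xi_0+R_k$ with a further independent copy $R_k''$.

Then $\mathcal P_0Y_k(x)=\mathbb E[G(x,S_k)-G(x,S_k')\mid\mathcal F_0]$. By the mean value theorem,
$$
G(x,S_k)-G(x,S_k')=a_k(\xi_0-\xi_0')\big(\dot G(x,S_k'')+\vartheta\big),
$$
$$
|\vartheta|\le w\big(|a_k|(|\xi_0|+|\xi_0'|)+|R_k|+|R_k''|\big).
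$$
The variable $S_k''$ has the law of $S_0$ and is independent of $(\mathcal F_0,\xi_0')$. Dominated convergence therefore gives
$$
\sup_x\|\mathcal P_0Y_k(x)+a_kV(x)\xi_0\|_2=o(|a_k|).\tag{5.1}
$$
The same argument shows that $\|\mathcal P_0Y_j(y)\|_2\le M|a_j|$ for all $j\ge1$ and $y$, and for $j=0$ this is trivial.

Since $\gamma_j(y)=\mathbb E[\xi_{-j}\mathcal P_{-j}Y_0(y)]$, we also have $|\gamma_j(y)|\le M|a_j|$. Now insert (5.1) into
$$
\mathrm{Cov}(Y_k(x),Y_0(y))=\sum_{j\ge0}\mathbb E[\mathcal P_{-j}Y_k(x)\,\mathcal P_{-j}Y_0(y)]
$$
and use $\sum|a_j|<\infty$. This proves (a1).

**Proof of (a2) in $\mathcal E$.** We claim that, for small $y>0$,
$$
\mathbb E[\xi_{-j}\mathbb I\{|X_0|\le y\}]\le0\quad\text{for all } j\ge0,\text{ with strict inequality for } j=0.\tag{5.2}
$$
For $j\ge1$ this holds because, given the other innovations, $|X_0|$ is a non-decreasing function of the centred variable $\xi_{-j}$.

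For $j=0$, choose $\eta>0$ with $\xi\le\xi(0)/2$ on $[-\eta,\eta]$. For $y\le\eta$ the expectation is at most
$$
\tfrac12\xi(0)\,P(S_0\le0)\,P(|Z|\le y)+\mathbb E|\xi_0|\;P(e^{-S_0}>\eta/y).
$$
The first term is negative and of exact order $y$. The second is $O(y^2)$ by Markov's inequality. This proves (5.2).

As all $a_j\ge0$, it follows that $|\Gamma_k(y)-\Gamma_k(-y)|\ge a_k/M$ for such a fixed $y$ and all $k$. This gives (a2).

**Proof of (a2) in $\mathcal L$.** Suppose that $B_{K_n}/\bar a_{K_n}\to0$ for some $K_n\to\infty$. Choose $k_n\ge K_n$ with $|a_{k_n}|=\bar a_{K_n}$. Along a subsequence, $a_{k_n+j}/a_{k_n}\to w_j$ for every $j\ge0$, where $w_0=1$ and $|w_j|\le1$. By dominated convergence,
$$
\sum_{j\ge0}w_{l+j}\gamma_j(y)=0\qquad\text{for all } l\ge0,\ y\in\mathbb R.
$$

Let $X_0'$ be $X_0$ with $Z_{-j}$ replaced by an independent copy $Z'$. Then
$$
2\gamma_j(y)=\mathbb E[(Z_{-j}-Z')(\mathbb I\{X_0\le y\}-\mathbb I\{X_0'\le y\})].
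$$
Hence $\int|\gamma_j|\le|a_j|\,\mathbb EZ^2$. Also $\int\chi'\gamma_j=-\mathbb E[Z_{-j}\chi(X_0)]$ for every $\chi$ with a bounded continuous derivative. For such $\chi$ we obtain
$$
\sum_{j\ge0}w_{l+j}\,\mathbb E[Z_{-j}\chi(X_0)]=0,\qquad l\ge0 .\tag{5.3}
$$
The choice $\chi(x)=x$ gives $\sum_jw_{l+j}a_j=0$ for all $l\ge0$.

Under (L1), Wiener's lemma gives $1/A(z)=\sum_{l\ge0}\pi_lz^l$ with $\sum|\pi_l|<\infty$. Then $w_0=\sum_l\pi_l\sum_jw_{l+j}a_j=0$, a contradiction.

Under (L2), let $\ell$ be the logarithm of the characteristic function of $Z$, which is analytic near $0$. Taking $\chi(x)=e^{isx}$ in (5.3) gives $\sum_jw_{l+j}\ell'(a_js)=0$ for small $s$. Comparing Taylor coefficients,
$$
\kappa_r\sum_jw_{l+j}a_j^{r-1}=0\qquad\text{for all } r\ge2 .
$$
Let $j_*$ be the index that maximizes $|a_j|$. Divide by $\kappa_ra_{j_*}^{r-1}$ and let $r\to\infty$ through values with $\kappa_r\neq0$. This gives $w_{l+j_*}=0$ for all $l\ge0$.

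So there is a last index $l$ with $w_l\ne0$. For this index $\sum_jw_{l+j}a_j=w_l\neq0$, again a contradiction.

**Proof of (b).** The law of $X_1$ has full support, so $q(v)\to\infty$ as $v\uparrow1$. On $\{U_0>v\}$ we have $\sigma\ge q(v)/M$. The density $p_Z$ is continuous and positive, and $|m/\sigma|\le M$. Therefore, for fixed $x<x'$,
$$
P(x<X_1\le x'\mid m,\sigma,X_0)=\int_x^{x'}\frac1\sigma\, p_Z\Big(\frac{y-m}\sigma\Big)dy=\frac{x'-x}{\sigma}\,p_Z\Big(-\frac m\sigma\Big)(1+o(1)),
$$
uniformly on $\{U_0>v\}$. Integrate over this event and take ratios. $\square$

### 5.2. Proof of Theorem 3.1

Objects belonging to $\tilde X$ carry a tilde. We prove four statements.

- **(i)** Processes from different classes have different copula spectra.
- **(ii)** The theorem holds within $\mathcal L$.
- **(iii)** The theorem holds within $\mathcal E$.
- **(iv)** The theorem holds within $\mathcal G$.

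In each of (ii)–(iv) we first show that $\tilde q=c_1q+c_0$, and replace $X$ by $c_1X+c_0$. Equality of the copulas then gives
$$
(X_k,X_0)\overset d=(\tilde X_k,\tilde X_0)\qquad\text{for all } k\in\mathbb Z.\tag{5.4}
$$

#### 5.2.1. Proof of (i)

In $\mathcal E\cup\mathcal G$, the event $\{X_k\le0\}=\{Z_k\le0\}$ is independent of $X_0$ for $k\ge1$. So $\Delta_K(\tau_0)=0$ at $\tau_0=P(Z\le0)$. By Theorem 3.2(a), this is impossible in $\mathcal L$ for large $K$.

In $\mathcal G$ we have $\sigma_1\ge(\psi_1^+)^{1/2}X_0$. Hence $P(U_1>v\mid U_0>v)$ stays bounded away from zero as $v\uparrow1$.

Suppose that this also happens for some $X\in\mathcal E$. Then $P(X_0>x,X_1>x)\ge\lambda P(X_0>x)$ for some $\lambda>0$ and all $x\ge x_0>0$. Integrating against $tx^{t-1}dx$ and using the Cauchy–Schwarz inequality gives
$$
\lambda\big(\mathbb E(X_0)_+^t-x_0^t\big)\le\mathbb E\big[(X_0)_+^{t/2}(X_1)_+^{t/2}\big]\le\big(\mathbb E(X_0)_+^t\,\mathbb Ee^{tS_1}\big)^{1/2}\,\mathbb EZ_+^{t/2}=\mathbb E(X_0)_+^t\,\frac{\mathbb EZ_+^{t/2}}{(\mathbb EZ_+^t)^{1/2}} .
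$$
For every $z>0$ we have $\mathbb EZ_+^{t/2}\le z^{t/2}+(\mathbb EZ_+^t)^{1/2}P(Z>z)^{1/2}$. Since $Z$ is unbounded above, the last fraction tends to zero as $t\to\infty$. Since $X_0$ is unbounded above, $x_0^t=o(\mathbb E(X_0)_+^t)$. This is a contradiction. $\square$

#### 5.2.2. Proof of (ii)

By Theorem 3.2(a), $q'$ and $\tilde q'$ are proportional. We may therefore assume (5.4) and $\mu=\tilde\mu=0$. Equality of the autocovariances shows that $|A|/|\tilde A|$ is constant almost everywhere on the unit circle.

*The coefficients.* If both processes satisfy (L1), then $A/\tilde A$ is zero-free on the closed disc and has constant modulus on its boundary. It is therefore constant, and $A=\tilde A$.

Otherwise we may assume that $X$ satisfies (L2). Then $X_0$ has an exponential moment, and hence so do $\tilde X_0$ and $\tilde Z$. As in [6], we use cumulant slices. By (5.4), the cumulants $\mathrm{cum}(X_k,X_0,\dots,X_0)$ of order $r$ agree for the two processes. Their Fourier series in $k$ give
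$$
\kappa_r\,A\,\overline{A_r}=\tilde\kappa_r\,\tilde A\,\overline{\tilde A_r}\quad\text{on } |z|=1,\qquad A_r(z):=\sum_ja_j^{r-1}z^j .
$$

Let $r\to\infty$ through values of one parity with $\kappa_r\ne0$. Then $A_r/\max|a_j|^{r-1}\to\pm z^{j_*}$ uniformly on the circle. Likewise $\tilde A_r/\max|\tilde a_j|^{r-1}$ converges uniformly to a non-zero polynomial $v$.

Hence $Az^{-j_*}=c\tilde A\bar v$ for a constant $c\neq0$. So $|v|$ is constant on the circle, which forces $v$ to be a monomial. Thus $A=c'z^n\tilde A$ for some integer $n$, and $a_0=\tilde a_0=1$ gives $A=\tilde A$.

*The innovations.* The sequence $\eta_j(s)=\mathbb E[Z_{-j}e^{isX_0}]$, $j\ge0$, is square summable. With $a_j=0$ for $j<0$,
$$
\mathbb E[X_ke^{isX_0}]=\sum_{j\ge0}a_{k+j}\eta_j(s)\qquad\text{for all } k\in\mathbb Z.
$$
Since $A\ne0$ almost everywhere on the circle, (5.4) gives $\eta_0=\tilde\eta_0$.

Let $\varphi$ and $\varphi_X$ be the characteristic functions of $Z$ and $X_0$. Wherever $\varphi_X\neq0$, we have $\eta_0=-i\varphi_X\varphi'/\varphi$. So $\varphi=\tilde\varphi$ on the largest interval around $0$ on which $\varphi_X$ does not vanish.

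If $\varphi$ has no real zero, neither has $\varphi_X(s)=\prod_j\varphi(a_js)$, and we are done. Otherwise $Z$ has an exponential moment, and its law is determined by $\varphi$ near $0$. $\square$

#### 5.2.3. Proof of (iii)

*The marginal.* By Theorem 3.2(a), $|q|/q'=\gamma\,|\tilde q|/\tilde q'$ for some $\gamma>0$. So $q$ and $\tilde q$ vanish at the same point $\tau_0$, and $|\tilde q|=c_\pm|q|^\gamma$ on the two sides of it. Both functions have a finite positive derivative at $\tau_0$. Hence $\gamma=1$ and $c_+=c_-$, and we may assume (5.4).

*The weights.* For $k\ge1$,
$$
\mathrm{Cov}(\log|X_k|,\mathbb I\{X_0>0\})=a_k\,\mathbb E[\xi(Z)\mathbb I\{Z>0\}].
$$
If one process has leverage, so has the other, and $a=\tilde a$ because both sequences have maximum $1$.

Otherwise both sequences are geometric. By (5.2), for small $y$ the covariance of $\log|X_k|$ and $\mathbb I\{|X_0|\le y\}$ is a non-zero multiple of $\beta^{k}$. So again $a=\tilde a$.

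*The law of $\xi(Z)$.* Let $k$ be the last index with $a_k=1$, and put $\Lambda(t)=\log\mathbb Ee^{t\xi(Z)}$. By independence, for $s>-1$ and $t\ge0$,
$$
\frac{\mathbb E[(X_0)_\pm^s|X_k|^t]}{\mathbb E|X_k|^t}=\mathbb E\big[Z_\pm^se^{t\xi(Z)}\big]\exp\Big\{-\Lambda(t)+\sum_{j\ge1}\big[\Lambda(sa_j+ta_{k+j})-\Lambda(ta_{k+j})\big]\Big\}.\tag{5.5}
$$
Add the two signs, divide by the value at $t=0$, and let $s\downarrow-1$. Since $p_Z(0)>0$, we have $\mathbb E|Z|^s\to\infty$, while the contribution from outside any neighbourhood of $0$ stays bounded. Therefore
$$
\mathbb E[|Z|^se^{t\xi(Z)}]\big/\mathbb E|Z|^s\to e^{t\xi(0)}.
$$
By (5.4), the difference $\lambda=\Lambda-\tilde\Lambda$ then satisfies, for $t\ge0$,
$$
\lambda(t)=t\big(\xi(0)-\tilde\xi(0)\big)+\sum_{j\ge1}\big[\lambda(ta_{k+j}-a_j)-\lambda(-a_j)-\lambda(ta_{k+j})\big].
$$

The function $\lambda$ is holomorphic near each compact real interval, and there the $j$th term is $O(a_{k+j})$. So the identity extends to all real $t$ and may be differentiated termwise. For $r\ge2$,
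$$
\lambda^{(r)}(t)=\sum_{j\ge1}a_{k+j}^r\big[\lambda^{(r)}(ta_{k+j}-a_j)-\lambda^{(r)}(ta_{k+j})\big].\tag{5.6}
$$

We have $\bar a_{k+1}<1$. If $t$ lies in $J=\{t:|t|\le1/(1-\bar a_{k+1})\}$, so do all arguments on the right of (5.6). For large $r$ we have $2\sum_ja_{k+j}^r<1$, and (5.6) forces $\lambda^{(r)}=0$ on $J$.

If $\lambda^{(r)}$ is constant on $J$ for some $r\ge2$, then (5.6) shows that it is zero. Downward induction gives $\lambda''=0$ on $J$. As $\lambda(0)=\lambda'(0)=0$, we conclude that $\Lambda=\tilde\Lambda$.

*The joint law.* Now (5.5) determines $\mathbb E[Z_\pm^se^{t\xi(Z)}]$ for all $s,t>0$. By uniqueness of Laplace transforms, it determines the law of $(Z,\xi(Z))$. Hence $p_Z=\tilde p_Z$ and $\xi=\tilde\xi$. $\square$

#### 5.2.4. Proof of (iv)

We need a version of Laplace's method.

**Lemma 5.1.** *Let $T,W\ge0$ be functions on a measure space with measure $\lambda$. Suppose that*

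- *$L(t)=\int e^{-tT}d\lambda$ is finite for $t>0$, and $\lambda(T\le\varepsilon)\ge\exp(-M\log^2\varepsilon)$ for small $\varepsilon$;*
- *$W$ is integrable and tends to a constant $W_0>0$ uniformly as $T\to0$.*

*Then, for every $c\ge1$,*
$$
\int(c+T)^{-t}W\,d\lambda\sim W_0\,c^{-t}L(t/c),\qquad t\to\infty .
$$

*Proof.* For large $t$ we have $L(t/c)\ge e^{-1}\lambda(T\le1/t)\ge\exp(-1-M\log^2t)$. The set $\{T>t^{-2/3}\}$ contributes $O(\exp(-t^{1/3}/(2c)))$ to both $\int(1+T/c)^{-t}W\,d\lambda$ and $L(t/c)$, which is negligible. On its complement $tT^2\le t^{-1/3}$, so $(1+T/c)^{-t}W=W_0e^{-tT/c}(1+o(1))$ uniformly. $\square$

*Step 1: the marginal.* Theorem 3.2(b) gives $\tilde q=c_1q+c_0$. On $\{U_0>v\}$, the volatility $\sigma_1$ tends to infinity uniformly as $v\uparrow1$. Hence $P(U_1\le u\mid U_0>v)\to P(Z\le0)=F(0)$ for each $u\in(0,1)$. So $F(0)=\tilde F(0)$ and $c_0=0$, and we may assume (5.4).

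*Step 2: negative moments of the volatility.* Fix $k\ge1$ and $x\in\mathbb R$, and put $c_k(x)=1+g_k(x)$. Set $X_0=x$, and let $y=(y_1,\dots,y_{k-1})$ stand for the values of $X_1,\dots,X_{k-1}$. Then $\sigma_k^2=c_k(x)+T$, where
$$
T=\sum_{i=1}^{k-1}g_{k-i}(y_i)+\sum_{j\ge1}g_{k+j}(X_{-j}).
$$
The conditional density of $(X_0,\dots,X_{k-1})$ at $(x,y)$, given $\mathcal F_{-1}$, is
$$
W=\frac1{\sigma_0}p_Z\Big(\frac x{\sigma_0}\Big)\prod_{i=1}^{k-1}\frac1{\sigma_i}p_Z\Big(\frac{y_i}{\sigma_i}\Big).
$$
Let $\lambda_k$ be the product of the law of $(X_{-j})_{j\ge1}$ and Lebesgue measure in $y$. Define
$$
H_k(x,t)=\int(c_k(x)+T)^{-t}W\,d\lambda_k=p_X(x)\,\mathbb E[\sigma_k^{-2t}\mid X_0=x].
$$
This function is positive and analytic in $t>0$. It is also continuous in $x$, as one sees by substituting $y_i=\sigma_iz_i$ and using dominated convergence.

For $0<t<1/2$ and Borel sets $B$,
$$
\mathbb E[|X_k|^{-2t}\mathbb I\{X_0\in B\}]=\mathbb E|Z|^{-2t}\int_BH_k(x,t)\,dx<\infty .
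$$
By (5.4), the ratio $H_k(x,t)/\tilde H_k(x,t)$ does not depend on $(k,x)$ for these $t$. Analytic continuation extends this to all $t>0$. So there is a positive function $h$ with
$$
H_k(x,t)=h(t)\,\tilde H_k(x,t)\qquad\text{for all } k\ge1,\ x\in\mathbb R,\ t>0.\tag{5.7}
$$

*Step 3: a small-ball bound.* The variable $Q_t=\sum_{j\ge1}\rho^jX_{t-j}^2$ is finite almost surely, because $X_0$ has a fractional moment. We have $\sigma_t^2\le1+MQ_t$ and $Q_{t+1}=\rho(Q_t+\sigma_t^2Z_t^2)$. So there is $\rho'<1$ such that, for all small $\eta$, the inequality $Z_t^2\le\eta$ implies $Q_{t+1}\le\rho'Q_t+\eta$.

Choose $z$ with $P(Q_0\le z)>0$ and take $\eta=(1-\rho')\varepsilon/2$. If $Q_0\le z$ and $Z_0^2,\dots,Z_{N-1}^2\le\eta$ for a suitable $N=O(\log(1/\varepsilon))$, then $Q_N\le\varepsilon$. By stationarity and $p_Z(0)>0$,
$$
P(Q_0\le\varepsilon)\ge P(Q_0\le z)\,P(Z^2\le\eta)^N\ge\exp(-M\log^2\varepsilon).
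$$
Since $T\le M(|y|^2+Q_0)$, a bound of the same form holds for $\lambda_k(T\le\varepsilon)$.

*Step 4: the coefficients.* We have $W>0$, and $\lambda_k(T\le\varepsilon)>0$ for every $\varepsilon>0$. Hence
$$
-t^{-1}\log H_k(x,t)\to\log c_k(x),\qquad t\to\infty.
$$
Taking $x=0$ in (5.7) gives $t^{-1}\log h(t)\to0$. For general $x$, (5.7) then gives $g_k=\tilde g_k$ for all $k$. In particular, both processes satisfy (G1), or both satisfy (G2) with the same $d$.

*Step 5: the innovations under (G1).* Condition (G1) implies
$$
\sigma_0^2-1\le\beta_0^{-k}T,\qquad 0\le\sigma_i^2-c_i(x)\le\beta_0^{-k}T,\qquad y_i^2\le MT\qquad(1\le i<k).
$$
So, uniformly as $T\to0$,
$$
W\to p_Z(x)\,p_Z(0)^{k-1}\prod_{i=1}^{k-1}c_i(x)^{-1/2}.
$$
The function $L_k(t)=\int e^{-tT}d\lambda_k$ is finite and does not depend on $x$. Put $D_k=L_k/\tilde L_k$. Lemma 5.1 and (5.7) give
$$
h(t)\sim\frac{p_Z(x)}{\tilde p_Z(x)}\Big(\frac{p_Z(0)}{\tilde p_Z(0)}\Big)^{k-1}D_k\big(t/c_k(x)\big).
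$$
Dividing by the same relation at $x=0$ yields
$$
\lim_{t\to\infty}\frac{D_k(t/c_k(x))}{D_k(t)}=r(x):=\frac{\tilde p_Z(x)\,p_Z(0)}{p_Z(x)\,\tilde p_Z(0)} .
$$

As $x$ runs through $[0,\infty)$, $c_k(x)$ runs through $[1,\infty)$. So $\lim_tD_k(t/c)/D_k(t)$ exists for all $c\ge1$. It is positive, continuous and multiplicative in $c$. As in Karamata's theory of regular variation, it must therefore be a power $c^{\nu_k}$. Thus
$$
r(x)=(1+g_k(x))^{\nu_k}\qquad\text{for all } x\in\mathbb R,\ k\ge1 .
$$
Letting $x\to\infty$ shows that $\nu_k$ does not depend on $k$. Letting $k\to\infty$ then gives $r\equiv1$. The two densities are proportional, and hence equal.

*Step 6: the innovations under (G2).* Let $p_d$ be the density of $(X_{-1},\dots,X_{-d})$, defined as the expectation of the product of the $d$ successive conditional densities. It is continuous and positive. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$. For $k\le d$,
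$$
H_k(x,t)=\int\Big(c_k(x)+\sum_{j\ne k}g_j(y_j)\Big)^{-t}p_d(y)\prod_{j\neq k}dy_j,\qquad y_k=x .
$$
Apply Lemma 5.1 with Lebesgue measure; for $d=1$ there is no integral. The function $L$ is now the same for both processes. So (5.7) shows that $p_d(xe_k)/\tilde p_d(xe_k)=\lim_{t\to\infty}h(t)$ for all $x$ and all $k\le d$.

By stationarity,
$$
p_d(xe_1)=\int c_d(y)^{-1/2}\,p_Z\big(x\,c_d(y)^{-1/2}\big)\,p_d(ye_d)\,dy .
$$
Multiply by $x_\pm^s$ with $-1<s<0$ and integrate:
$$
\int x_\pm^s\,p_d(xe_1)\,dx=\mathbb EZ_\pm^s\int c_d(y)^{s/2}\,p_d(ye_d)\,dy .
$$
The last integral is positive and at most $(\sup p_Z)^{d-1}$. Comparing the two processes gives $\mathbb EZ_\pm^s=\mathbb E\tilde Z_\pm^s$ for $-1<s<0$. Hence $p_Z=\tilde p_Z$.

In both cases the coefficients and the innovation laws agree. They determine the Volterra series, and so the law of the process. $\square$

### 5.3. Proof of Proposition 3.1

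By Theorem 3.1, $f\ne f^{\theta_*}$. Both spectra are continuous by (K), and both satisfy $f_{\boldsymbol\tau}(-\omega)=\overline{f_{\boldsymbol\tau}(\omega)}$. So they differ on a non-empty open subset of $(0,1)^2\times(0,\pi)$. Fix a point of this set.

For $\eta>0$, put $\pi_n(\theta)=P(|\hat f^\theta_{\boldsymbol\tau}(\omega)-f^{\theta_*}_{\boldsymbol\tau}(\omega)|>\eta)$. By (K), $\pi_n\to0$ uniformly on $\{\|\theta-\theta_*\|\le Mn^{-1/2}\}$ for every $M$. Hence $\mathbb E\pi_n(\hat\theta)\to0$.

This expectation is the expected fraction of bootstrap copies that differ from $f^{\theta_*}_{\boldsymbol\tau}(\omega)$ by more than $\eta$. By Markov's inequality, the endpoints of the typical regions converge in probability to the real and imaginary parts of $f^{\theta_*}_{\boldsymbol\tau}(\omega)$. The estimate $\hat f_{\boldsymbol\tau}(\omega)$ converges to the different value $f_{\boldsymbol\tau}(\omega)$, and the claim follows. $\square$
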